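# The Worst-Case Cost of the Scalar Update in Quasi-Newton Trust Region Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell's PSB trust region method evaluates the gradient at every trial point. Khalfan, Byrd, and Schnabel [1998] showed that a scalar update, which needs only a function value, can be used at rejected points without loss of q-superlinear convergence. We show that worst-case efficiency is lost. We consider strictly convex quadratics with condition number at most $\kappa$, an initial matrix no larger than the Hessian, and standard conditions on the steps and radii. In three variables, Powell's method halves the function error with $O(\sqrt\kappa)$ gradient evaluations, while the worst case for the modified method is $\Theta(\kappa)$. In two variables, Powell's method rejects $O(\kappa)$ steps, while the worst case for the modified method is $\Theta(\kappa^2)$, attained with dogleg steps. Finally, we show that with dogleg steps superlinear convergence itself can fail if PSB is replaced by BFGS or SR1 in the modified method. For SR1 it can also fail with exact steps and the scale-invariant scalar update that those authors suggest.

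## 1. Introduction

Several superlinear convergence results for trust region methods for the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

require the Hessian approximation to be updated even when a trial point is rejected. In the PSB method of Powell [1975], each such update costs a gradient evaluation. Khalfan, Byrd, and Schnabel [1998] avoid this evaluation by making the model interpolate the function value at the rejected point. They prove that q-superlinear convergence is retained, and they ask whether the idea extends to the Broyden class.

Their proof shows that rejections eventually cease, after which the two methods use the same formulas. It therefore leaves open whether the modification costs anything before that time. In this paper we show that it can square the number of gradient evaluations.

Throughout, $\|\cdot\|$ is the $l_2$ norm, $g_k=\nabla f(x_k)$, and $B_k$ is the Hessian approximation. For a trial step $s_k$, let

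$$\text{pred}_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad \text{ared}_k=f(x_k)-f(x_k+s_k).$$

With $y_k=\nabla f(x_k+s_k)-g_k$ and $r_k=y_k-B_ks_k$, the PSB update is

$$B_{k+1}=B_k+\frac{r_ks_k^T+s_kr_k^T}{s_k^Ts_k}-\frac{(r_k^Ts_k)\,s_ks_k^T}{(s_k^Ts_k)^2}.\tag{1.1}$$

The scalar update is

$$B_{k+1}=B_k+2(\text{pred}_k-\text{ared}_k)\frac{s_ks_k^T}{(s_k^Ts_k)^2}.\tag{1.2}$$

We compare the following two algorithms.

**Algorithm 1.1: PSB Trust Region Method.**

**Step 0** Choose $\eta\in(0,1)$, $x_1$, $\Delta_1>0$, and a positive definite $B_1$. Set $k=1$.

**Step 1** If $g_k=0$, stop. Otherwise compute a step $s_k$ that approximately maximizes $\text{pred}_k$ subject to $\|s_k\|\le\Delta_k$.

**Step 2** If $\text{ared}_k>0$, *accept* the step and set $x_{k+1}=x_k+s_k$. Otherwise *reject* it and set $x_{k+1}=x_k$.

**Step 3** If $\text{ared}_k\ge\eta\,\text{pred}_k$, call the iteration *successful* and choose $\Delta_{k+1}\in[2\|s_k\|,4\|s_k\|]$. Otherwise choose $\Delta_{k+1}\in[\|s_k\|/10,\|s_k\|/2]$.

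**Step 4** Compute $B_{k+1}$ by (1.1), increase $k$ by one, and return to Step 1.

**Algorithm 1.2: Modified PSB Trust Region Method.** Proceed as in Algorithm 1.1, but use (1.2) in Step 4 whenever the step was rejected.

The radius rules in Step 3 are among those permitted by Khalfan, Byrd, and Schnabel. We omit their upper limit on the radius, which is never active on our problems if it is large enough.

Our main results concern quadratics with Hessian $H$ of condition number at most $\kappa$, under assumptions (A1)–(A3) of Section 2. The principal restrictions are that $B_1\preceq H$, that $\Delta_1$ is within a factor $\kappa$ of the initial error, and that each step achieves a fixed fraction of the best model decrease. The worst cases are as follows.

| | Algorithm 1.1 | Algorithm 1.2 |
|---|---|---|
| Gradient evaluations to halve $f-\min f$, for $n=3$ | $O(\sqrt\kappa)$ | $\Theta(\kappa)$ |
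| Rejected steps in the whole run, for $n=2$ | $O(\kappa)$ | $\Theta(\kappa^2)$ |

The lower bound in the first row uses only full quasi-Newton steps. It therefore holds for exact and dogleg steps alike, and for every choice of radii in Step 3. The lower bound in the second row uses dogleg steps with halving and doubling of the radius. The same construction shows that Algorithm 1.2 can converge only linearly if BFGS or SR1 is used at accepted steps.

The closest earlier example is that of Powell [1986]. He showed that DFP with unit steps can be very slow on a quadratic in two variables when the initial matrix has an eigenvalue that is much too large. Lemma 3.1 below is a version of his example. What is new is that two scalar updates create such an eigenvalue from a well-conditioned $B_1\preceq H$, which (1.1) cannot do.

Our upper bounds use the Frobenius norm identities underlying the analysis of Khalfan, Byrd, and Schnabel. They also use the trace as a potential, an idea familiar from Byrd and Nocedal [1989] and Rodomanov and Nesterov [2022]. Related updates with scalar curvature conditions are studied by Dennis and Wolkowicz [1993] and Yuan and Byrd [1995]. Jiang, Jin, and Mokhtari [2023] use gradients at rejected points to obtain global rates for a different quasi-Newton method, and Leconte and Orban [2023] bound the complexity of trust region methods under growth conditions on $B_k$. We know of no earlier result that separates Algorithms 1.1 and 1.2.

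## 2. Upper Bounds for the Two Methods

Both algorithms are unaffected by a translation of the variables, or by multiplying $f$ and $B_1$ by the same positive constant. The normalization in (A1) therefore loses no generality among strictly convex quadratics.

**Assumptions**

**(A1)** $f(x)=\frac12x^THx$, where $I\preceq H\preceq\kappa I$.

**(A2)** $0\prec B_1\preceq H$ and $R_1/\kappa\le\Delta_1\le\kappa R_1$, where $R_k=(x_k^THx_k)^{1/2}$.

**(A3)** For a constant $\sigma\in(0,1]$, the steps satisfy:

- (i) $\text{pred}_k$ is at least $\sigma$ times the largest model decrease in the trust region;
- (ii) $s_k^TB_ks_k\le-g_k^Ts_k$;
- (iii) $\|s_k\|<\Delta_k$ only if $s_k$ minimizes the model over $R^n$;
- (iv) $s_k=-B_k^{-1}g_k$ whenever $B_k\succ0$ and this step lies in the trust region.

Exact solutions of the subproblem satisfy (A3) with $\sigma=1$, since $(B_k+\lambda I)s_k=-g_k$ for some $\lambda\ge0$.

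For $n=2$, dogleg steps satisfy (A3) with $\sigma=1/2$, provided that an exact solution is used when $B_k$ is not positive definite. Recall that the dogleg path runs from $0$ to $s_C=-(g^Tg/g^TBg)g$ and then to $s_N=-B^{-1}g$. For $n=2$ this is the conjugate gradient path. Yuan [2000] proves that, when $B\succ0$, truncating that path at the boundary gives at least half the optimal decrease, which is (i). Condition (ii) is clear on the first leg. On the second leg, $g+Bs$ is a nonnegative multiple of $g+Bs_C$, and

$$(g+Bs_C)^Ts_C=0,\qquad (g+Bs_C)^Ts_N=\frac{\|g\|^4}{g^TBg}-g^TB^{-1}g\le0.$$

Conditions (iii) and (iv) hold by construction.

We will first bound the total curvature error along the steps, and hence the number of rejections. We will then show that an unsuccessful iteration with a small radius accounts for a large part of this total. This will bound the number of iterations. Let

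$$D_k=H-B_k,\qquad a_k=\frac{s_k^TD_ks_k}{s_k^Ts_k},\qquad P_k=I-\frac{s_ks_k^T}{s_k^Ts_k}.$$

Under (A1) we have $\text{pred}_k-\text{ared}_k=\frac12a_k\|s_k\|^2$, and the updates (1.1) and (1.2) become, respectively,

$$D_{k+1}=P_kD_kP_k\qquad\text{and}\qquad D_{k+1}=D_k-a_k\frac{s_ks_k^T}{s_k^Ts_k}.\tag{2.1}$$

**Lemma 2.1** Suppose that (A1)–(A3) hold. For both algorithms, $\|D_k\|_F\le\sqrt n\,\kappa$. For Algorithm 1.1, $D_k\succeq0$ and $\sum_ka_k\le n\kappa$. Algorithm 1.1 rejects at most $2n\kappa$ steps, and Algorithm 1.2 rejects at most $4n\kappa^2$ steps.

**Proof.** We have $0\preceq D_1\preceq\kappa I$. The first update in (2.1) preserves positive semidefiniteness, does not increase the Frobenius norm, and reduces the trace by $a_k$. The second reduces $\|D_k\|_F^2$ by $a_k^2$. This proves the first two assertions. It also shows that in Algorithm 1.2 the sum of $a_k^2$ over rejected steps is at most $n\kappa^2$.

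At a rejected step, (A3)(ii) gives

$$\tfrac12s_k^THs_k\ge-g_k^Ts_k\ge s_k^TB_ks_k.$$

Thus $s_k^TD_ks_k\ge\frac12s_k^THs_k$, so $a_k\ge\frac12$, and both counts follow. □

To treat the algorithms together, define $\tau_k=R_k/\Delta_k$, $\omega=(1-\eta)\sigma$, and

$$(\Lambda,T_0)=\begin{cases}(1,\ \sqrt{n\kappa})&\text{for Algorithm 1.1},\\ (2\sqrt n\,\kappa,\ \sqrt n\,\kappa)&\text{for Algorithm 1.2}.\end{cases}$$

By Lemma 2.1, in both cases

$$B_k\preceq\Lambda H,\qquad \Lambda\|B_k\|\le4T_0^2,\qquad\Lambda\le2T_0.\tag{2.2}$$

**Lemma 2.2** Suppose that (A1)–(A3) hold. Then:

- (a) $\text{pred}_k\ge\sigma f(x_k)/\max\{\Lambda,\tau_k\}$.
- (b) If iteration $k$ is unsuccessful and $\tau_k\ge\Lambda$, then $a_k\ge\omega\tau_k$.
- (c) If $\|s_k\|<\Delta_k$, then $\tau_{k+1}\le20T_0$. If $\|s_k\|=\Delta_k$, then $\tau_{k+1}\le\tau_k/2$ after a successful iteration, and $\tau_{k+1}\le10\tau_k$ otherwise.
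- (d) $\tau_k\le20\sqrt n\,\kappa/\omega$ for all $k$.

**Proof.** For $0\le t\le1/\Lambda$, the step $-tx_k$ decreases the model by at least

$$(t-\tfrac12\Lambda t^2)R_k^2\ge tf(x_k).$$

Since $\|x_k\|\le R_k$, this step is feasible if $t\le1/\tau_k$. This proves (a).

Under the hypotheses of (b), part (a) gives

$$a_k\|s_k\|^2>2(1-\eta)\,\text{pred}_k\ge\omega R_k^2/\tau_k=\omega\tau_k\Delta_k^2,$$

which proves (b).

If $\|s_k\|<\Delta_k$, then $s_k$ minimizes the model over $R^n$, so $s_k^TB_ks_k=2\,\text{pred}_k\ge R_k^2/\Lambda$. By (2.2), $\|s_k\|\ge R_k/(2T_0)$. All of (c) now follows from Step 3 and $R_{k+1}\le R_k$.

Finally, (b) and Lemma 2.1 give $\tau_k\le2\sqrt n\,\kappa/\omega$ at every unsuccessful iteration. Since $\tau_1\le\kappa$, (d) follows from (c) by induction. □

**Theorem 2.3** Suppose that (A1)–(A3) hold, and let $0<\epsilon<1$. There is a constant $C$, depending only on $\eta$ and $\sigma$, such that $f(x_k)\le\epsilon f(x_1)$ is reached within

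$$C\sqrt{n\kappa}\,\ln(2/\epsilon)$$

iterations of Algorithm 1.1, and within $C\sqrt n\,\kappa\ln(2/\epsilon)$ iterations of Algorithm 1.2.

**Proof.** Suppose that $f(x_{K+1})>\epsilon f(x_1)$. Among the first $K$ iterations, let $K_s$ be successful and $K_u$ unsuccessful. Set $T=40T_0/\omega$.

An unsuccessful iteration with $\tau_k>T/20$ has $a_k>2T_0$, by Lemma 2.2(b). By Lemma 2.1 there are at most $T_0$ such iterations in Algorithm 1.1, and none in Algorithm 1.2.

Let $\Phi_k=\max\{0,\log_2(2\tau_k/T)\}$. By Lemma 2.2(c), only the iterations just counted can increase $\Phi_k$, and each increases it by less than 4. Each successful iteration with $\tau_k>T$ decreases it by at least 1. Since $\Phi_1\le\log_2\kappa$, at most $\log_2\kappa+4T_0$ successful iterations have $\tau_k>T$.

By Lemma 2.2(a), every other successful iteration multiplies $f$ by at most $1-\eta\sigma/T$. Therefore

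$$K_s\le\log_2\kappa+4T_0+\frac{T}{\eta\sigma}\ln\frac1\epsilon.$$

Next, Lemma 2.2(d), Step 3, and (A2) give

$$\frac{\omega\sqrt\epsilon\,R_1}{20\sqrt n\,\kappa}\le\Delta_{K+1}\le4^{K_s}2^{-K_u}\kappa R_1.$$

Hence $K_u\le2K_s+\log_2\big(20\sqrt n\,\kappa^2/(\omega\sqrt\epsilon)\big)$. Since $\ln(n\kappa)=O(T_0)$, we obtain $K=O(T_0\ln(2/\epsilon))$. □

Each iteration of either algorithm uses at most one new gradient, so Theorem 2.3 also bounds the number of gradient evaluations.

## 3. A Lower Bound on Gradient Evaluations

We now show that the factor $\kappa$ in the bound for Algorithm 1.2 cannot be reduced. The example begins with two rejected steps, which leave a large overestimate of the curvature in a plane on which the Hessian is the identity. The iterates then stay in that plane, where PSB coincides with DFP, and follow the slow trajectory of Powell [1986].

We treat the second phase first. The recurrence is Powell's. We include a proof because we must also check that the trust region remains inactive.

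**Lemma 3.1** There are absolute constants $c,N_*>0$ with the following property. Let $n=2$ and $H=I$, and assume (A3)(iv). Suppose that at some iteration $B=I+N_0zz^T$, where $\|z\|=1$ and $N_0\ge N_*$. Suppose also that the quasi-Newton step is feasible, and that the acute angle $\theta$ between the lines spanned by $x$ and $z$ satisfies

$$0.85\le\sqrt{1+N_0}\,\tan\theta\le1.15.$$

Then the next $\lfloor cN_0\rfloor$ iterations of Algorithm 1.2 take quasi-Newton steps and are successful, and $f$ stays above $\frac34f(x)$.

**Proof.** Consider a quasi-Newton step $s$ with $B=I+Nzz^T$ and $N>0$. It is successful because $B\succeq H$. Its components across and along $z$ have lengths $\|x\|\sin\theta$ and $\|x\|\cos\theta/(1+N)$, and

$$x_+=\frac{N}{1+N}(z^Tx)z.$$

By (2.1), $B_+=I+N_+z_+z_+^T$, where $z_+$ is a unit vector orthogonal to $s$. Since $x_+$ is parallel to $z$, the new angle and eigenvalue satisfy

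$$\tan\theta_+=\frac1{(1+N)\tan\theta},\qquad N_+=N\cos^2\theta_+.$$

Let $t=\sqrt{1+N}\tan\theta$, and suppose that

$$\tfrac45\le t\le\tfrac54,\qquad \tfrac12N_0\le N\le N_0.\tag{3.1}$$

Then $\tan^2\theta$ and $\tan^2\theta_+$ are $O(1/N_0)$, with absolute constants. It follows that each of

$$\frac{N_+}N,\qquad\frac{\|x_+\|}{\|x\|},\qquad t\,t_+=\Big(\frac{1+N_+}{1+N}\Big)^{1/2},\qquad\frac{\sqrt N\,\|s\|}{t\|x\|}$$

equals $1+O(1/N_0)$. Thus $\ln N$, $\ln\|x\|$, and $|\ln t|$ change by $O(1/N_0)$ per step.

Initially $|\ln t|\le|\ln0.85|<\ln\frac54$. So, for a sufficiently small $c$, (3.1) persists during $\lfloor cN_0\rfloor$ quasi-Newton steps, and $f$ stays above three quarters of its initial value. The ratio of consecutive step lengths is at most $\frac{25}{16}+O(1/N_0)<2$. By Step 3 and induction, all these steps are feasible and are therefore taken. □

The next lemma constructs the first phase. Limits are taken as $\kappa\to\infty$. The symbol $\simeq$ means that each component on the left is $1+o(1)$ times the corresponding component on the right.

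**Lemma 3.2** Let $H=\text{diag}(1,1,\kappa)$, $\zeta=\sqrt{2/\kappa}$, and $\Delta_1=2$, and assume (A3)(iv). For all large $\kappa$ there are $x_1$ and $B_1$ satisfying (A2) for which Algorithm 1.2 rejects its first two steps, $\Delta_3$ is bounded away from zero, and

$$x_3=x_1\simeq\tfrac1{10}(0.9\zeta,\,1,\,0)^T,\qquad B_3=\begin{pmatrix}G&0\\0&b\end{pmatrix}\succ0.$$

Here $G$ is a $2\times2$ matrix with $G_{11}\simeq0.9$, $G_{12}=O(\zeta)$, and $G_{22}\simeq\zeta^{-2}$.

**Proof.** Put $\nu=1/\kappa$. For $(\nu,\delta,u,\gamma)$ near the base point $(0,0,0,1)$, define

$$B_1=\begin{pmatrix}9/10&\delta&u\\ \delta&1/2&-2/5\\ u&-2/5&2/(5\gamma)\end{pmatrix},\qquad d=\begin{pmatrix}0\\1\\ \gamma\end{pmatrix},\qquad x_1=B_1d=\begin{pmatrix}\delta+u\gamma\\ 1/2-2\gamma/5\\0\end{pmatrix}.$$

At the base point, $0\prec B_1\prec I$ and $\|x_1\|=1/10$, so (A2) holds at nearby points with $\nu>0$. Also $g_1=x_1$.

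We first compute the effect of two quasi-Newton trial steps, each followed by a scalar update. Afterwards we check that the algorithm makes these steps.

The first step is $s_1=-d$, and it gives

$$B_2=B_1+a_1\frac{dd^T}{\|d\|^2},\qquad\nu a_1=\frac{\gamma^2+\nu(1-d^TB_1d)}{\|d\|^2}.$$

By the Sherman–Morrison formula, the second step is $s_2=-v$, where

$$v=d-\frac{\|d\|^2\,B_1^{-1}d}{\|d\|^2/a_1+d^TB_1^{-1}d}.$$

It gives

$$B_3=B_2+a_2\frac{vv^T}{\|v\|^2},\qquad\nu a_2=\frac{v^T(\nu H-\nu B_2)v}{\|v\|^2}.$$

At the base point, $\nu a_1=1/2$ and $B_1^{-1}d=(0,20,22.5)^T$, so $v=(0,1,-1)^T/17$. Thus $\nu a_1$, $1/a_1$, $v$, $\nu a_2$, and $\nu B_3$ extend smoothly to a neighborhood of the base point. When $\nu=0$ we have $d^Tv=0$ and $\nu a_2=v_3^2/\|v\|^2$, so

$$\nu B_3=\frac{\gamma^2\,dd^T}{\|d\|^4}+\frac{v_3^2\,vv^T}{\|v\|^4}.\tag{3.2}$$

Let $\Psi_1$ and $\Psi_2$ be the $(1,3)$ and $(2,3)$ entries of $\nu B_3$. We choose $u$ and $\gamma$ to make both vanish. For $\nu=0$, (3.2) and $v_2=-\gamma v_3$ give

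$$\Psi_1=\frac{v_1v_3^3}{\|v\|^4},\qquad\Psi_2=\frac{\gamma^3-\gamma}{(1+\gamma^2)^2}+O(v_1^2).$$

The first equation of the system $B_1w=d$ shows that the first component of $B_1^{-1}d$ is $-(20\delta+22.5u)/0.9$ to first order. Therefore $\Psi$ vanishes at the base point. Moreover, on $\nu=0$ the linear part of $\Psi_1$ is a nonzero multiple of $8\delta+9u$, and that of $\Psi_2$ is $(\gamma-1)/2$.

By the implicit function theorem, $\Psi=0$ has a locally unique smooth solution $u(\nu,\delta)$, $\gamma(\nu,\delta)$, with $\partial u/\partial\delta=-8/9$ at $(0,0)$. Changing the signs of both $\delta$ and $u$ changes the sign of $\Psi_1$ and preserves $\Psi_2$. Uniqueness therefore gives $u(\nu,0)=0$, and so

$$u=-\big(\tfrac89+o(1)\big)\delta.$$

Now take $\delta=0.81\zeta$. Then $x_1$ has the stated form, and $B_3$ is block diagonal. Since $a_1\simeq a_2\simeq\kappa/2$, both $B_2$ and $B_3$ are positive definite. The equation $\Psi_1=0$ reads $u+a_2v_1v_3/\|v\|^2=0$, so $v_1=O(\zeta/\kappa)$. Hence

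$$G_{11}=0.9+\frac{a_2v_1^2}{\|v\|^2}\simeq0.9,\qquad G_{12}=\delta+\frac{a_2v_1v_2}{\|v\|^2}=O(\zeta).$$

By (3.2), $\nu G_{22}\to1/2$, that is, $G_{22}\simeq\zeta^{-2}$.

It remains to check that these steps are made. The step $s_1$ is feasible because $\|d\|\to\sqrt2<\Delta_1$. The step $s_2$ is feasible because $\|v\|/\|d\|\to1/17<1/10$. The third components of both steps are bounded away from zero, so $f(x_1+s_1)$ and $f(x_1+s_2)$ tend to infinity, and both steps are rejected. Finally, $\Delta_3\ge\|v\|/10$. □

**Theorem 3.3** There is an absolute constant $c'>0$ such that, for all sufficiently large $\kappa$, some problem with $n=3$ satisfying (A1) and (A2) has the following property. For every $\eta$, every step rule satisfying (A3)(iv), and every choice of radii in Step 3, Algorithm 1.2 evaluates at least $c'\kappa$ gradients before it reaches $f(x_k)\le\frac12f(x_1)$. On the same problem, Algorithm 1.1 with steps satisfying (A3) needs $O(\sqrt\kappa)$ gradients.

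**Proof.** Take the problem of Lemma 3.2. When $B_k$ has the block form of $B_3$ and the third component of $x_k$ is zero, the quasi-Newton step lies in the plane of the first two coordinates. By (2.1), a PSB update along this step preserves the block form and the entry $b$. We may therefore work in that plane, where the Hessian is $I$.

The third quasi-Newton step is

$$s_3=-G^{-1}x_3\simeq-\tfrac1{10}(\zeta,\zeta^2)^T,$$

and it is feasible for large $\kappa$. It is successful, because

$$\text{pred}_3=-\tfrac12x_3^Ts_3\simeq\frac{0.95\,\zeta^2}{100},\qquad\text{ared}_3=-x_3^Ts_3-\tfrac12\|s_3\|^2\simeq\frac{1.4\,\zeta^2}{100}.$$

The new point is $x_4\simeq\frac1{10}(-0.1\zeta,1)^T$. By (2.1), the new matrix in the plane is $I+N_0zz^T$, where the unit vector $z\simeq(-\zeta,1)^T$ is orthogonal to $s_3$, and

$$N_0=z^T(G-I)z\simeq\zeta^{-2}=\kappa/2.$$

The angle between $x_4$ and $z$ is $\theta\simeq0.9\zeta$, so $\sqrt{1+N_0}\tan\theta\to0.9$. The next quasi-Newton step has length $\simeq0.9\zeta/10$. This is less than $2\|s_3\|$, so the step is feasible.

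Lemma 3.1 now applies. Since $f(x_4)/f(x_1)\to1$, the algorithm accepts $\lfloor cN_0\rfloor$ further steps while $f>\frac12f(x_1)$, and it evaluates a gradient at each. The assertion about Algorithm 1.1 follows from Theorem 2.3. □

## 4. Repeated Rejections and the Broyden Class

In Section 3, two scalar updates did lasting damage. We now construct runs in which each scalar update is undone, almost or entirely, by the next secant update. The iterates stay on a line through the minimizer, and every second step is rejected.

Let $e_1,e_2$ be the coordinate vectors of $R^2$. For $0<\phi\le1$ and $0<b<h$, define

$$p=(1,\phi)^T,\qquad B(b)=pp^T+b\,e_2e_2^T,\qquad H=B(h),\qquad f(x)=\tfrac12x^THx,$$

$$q=\frac1{1+\phi^2},\qquad S=1-q,\qquad\beta=\frac1q+bS,\qquad a=(h-b)S.$$

The Rayleigh quotients of $B(b)$ and $H$ at $p$ are $\beta$ and $\beta+a$. By *halving and doubling* we mean the choices $\|s_k\|/2$ and $2\|s_k\|$ in Step 3.

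Besides PSB, we allow the BFGS and SR1 updates at accepted steps. They are, respectively,

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k}.$$

**Lemma 4.1** Consider Algorithm 1.2 with dogleg steps, halving and doubling, and PSB, BFGS, or SR1 at accepted steps. Suppose that $x_k=\xi e_1$ with $\xi>0$, that $B_k=B(b)$, and that $\Delta_k=2\xi/(\bar aq)$, where

$$a\le\bar a\le a+1,\qquad\bar a\sqrt q\ge2\beta.\tag{4.1}$$

Then step $k$ is rejected, iteration $k+1$ is successful, and

$$x_{k+2}=\frac{aq}{1+aq}\,x_k,\qquad\Delta_{k+2}=\frac{2\|x_{k+2}\|}{aq},\qquad B_{k+2}=B(b_+).$$

For PSB, $h-b_+=(1-S^2)(h-b)$. For BFGS and SR1, $b_+=b$.

**Proof.** We have $g_k=\xi p$. The first leg of the dogleg path has length $\xi/(\beta\sqrt q)$, which is at least $\Delta_k$ by (4.1). So $s_k=-\Delta_kp/\|p\|$. This step is rejected if $(\beta+a)\Delta_k\ge2\|g_k\|$, that is, if $\beta+a\ge\bar a\sqrt q$. This holds because $\beta\ge1$.

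The scalar update gives $B_{k+1}=B(b)+aq\,pp^T$, so $B_{k+1}e_1=(1+aq)p$. The quasi-Newton step is therefore

$$s_{k+1}=-\frac{\xi}{1+aq}\,e_1.$$

It is feasible, since $\Delta_{k+1}=\xi/(\bar aq)$ and $\bar aq\le1+aq$. It is successful, since $e_1^TB_{k+1}e_1\ge e_1^THe_1$. This gives $x_{k+2}$ and $\Delta_{k+2}$.

For PSB, we have $P_{k+1}=e_2e_2^T$ and $q\phi^2=S$, so (2.1) gives

$$D_{k+2}=(h-b-aS)\,e_2e_2^T=(1-S^2)(h-b)\,e_2e_2^T.$$

Both $y_{k+1}$ and $B_{k+1}s_{k+1}$ are multiples of $p$, so BFGS and SR1 each add a multiple of $pp^T$ to $B_{k+1}$. The secant equation $B_{k+2}e_1=p$ forces that multiple to be $-aq$. □

With PSB the matrix changes very little in each cycle. This shows that the factor $\kappa^2$ in Lemma 2.1 is sharp.

**Theorem 4.2** For every $\kappa\ge244$, there is a problem with $n=2$ satisfying (A1) and (A2) on which Algorithm 1.2, with dogleg steps and halving and doubling, rejects at least $(\kappa-4)^2/4608$ steps. On this problem, Algorithm 1.1 with steps satisfying (A3) rejects at most $4\kappa$ steps.

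**Proof.** Let $h=(\kappa-4)/2\ge120$, and choose $\phi$ so that $S=12/h\le0.1$. Start with $b=1$, so that $a=12-S$, and take $x_1=e_1$ and $\Delta_1=2/(aq)$.

Since $\det H=h$ and $\operatorname{tr}H\le h+2$, the eigenvalues of $H$ lie in $[\frac12,h+2]$. So (A1) and (A2) hold after $f$ and $B_1$ are multiplied by 2, which does not alter the iterates.

We apply Lemma 4.1 repeatedly. In the first cycle $\bar a=a$. In each later cycle, $\bar a$ is the preceding value of $a$, and $a=(1-S^2)\bar a$. Thus $0\le\bar a-a\le12S^2<1$. As long as $a\ge10$, we also have

$$2\beta=2(1/q+12-a)<7<10\sqrt q,$$

so (4.1) holds. After $j\le1/(8S^2)$ cycles, $a\ge11.9(1-jS^2)>10$. Hence there are at least $1/(8S^2)=h^2/1152$ cycles, each with a rejection. The last assertion follows from Lemma 2.1. □

With BFGS or SR1 the cycle never ends. For SR1 we can also treat the scale-invariant scalar update suggested in Section 3 of Khalfan, Byrd, and Schnabel [1998],

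$$B_{k+1}=B_k+2(\text{pred}_k-\text{ared}_k)\frac{B_ks_ks_k^TB_k}{(s_k^TB_ks_k)^2}.\tag{4.2}$$

**Theorem 4.3** For each of the following variants of Algorithm 1.2, there are a strictly convex quadratic on $R^2$ and starting data for which every second step is rejected and the iterates converge to the minimizer only linearly. The matrices $B_k$ alternate between two positive definite matrices.

- (a) BFGS or SR1 at accepted steps and (1.2) at rejected steps, with dogleg steps and halving and doubling. Here the convergence factor can be arbitrarily close to 1.
- (b) SR1 at accepted steps and (4.2) at rejected steps, with exact subproblem solutions and the factors $2$ and $2/5$ in Step 3.

**Proof.** (a) Take $\phi=b=1$ and $h\ge16$, with

$$H=\begin{pmatrix}1&1\\1&h+1\end{pmatrix},\qquad B_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad x_1=e_1,\qquad\Delta_1=\frac8{h-1}.$$

Then $q=\frac12$, $\beta=\frac52$, and $\bar a=a=(h-1)/2$, so (4.1) holds. Lemma 4.1 applies in every cycle, and

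$$x_{2j+1}=\Big(\frac{h-1}{h+3}\Big)^je_1.$$

(b) Take

$$B_1=\begin{pmatrix}4&4\\4&5\end{pmatrix},\qquad H=B_1+Me_2e_2^T,\qquad M=\frac{168100}{1953},\qquad x_1=e_1,\qquad\Delta_1=\frac12.$$

Then $g_1=(4,4)^T$. The vector $s_1=-(0.4,0.3)^T$ has length $\Delta_1$ and satisfies $(B_1+3I)s_1=-g_1$, so it is the exact step. It is rejected, because

$$s_1^THs_1=2.05+0.09M>5.6=-2g_1^Ts_1.$$

Put $w=-B_1s_1=(2.8,3.1)^T$. By (4.2) and the choice of $M$,

$$B_2=B_1+\frac{0.09M}{2.05^2}\,ww^T=B_1+\frac{16}{w_1w_2}\,ww^T.$$

Hence $(B_2+\frac{48}{31}I)e_1=5g_1$. Since $\Delta_2=1/5$, the exact step is $s_2=-e_1/5$. It is successful because $e_1^TB_2e_1>e_1^THe_1$.

Since $Hs_2=B_1s_2$, we have $r_2=(B_1-B_2)s_2$. The matrix $B_1-B_2$ has rank one and $w^Ts_2\ne0$, so the SR1 update gives $B_3=B_1$. Also $x_3=\frac45x_1$ and $\Delta_3=\frac45\Delta_1$. By homogeneity the cycle repeats, and $x_{2j+1}=(4/5)^je_1$. □

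In both SR1 examples, $|r_k^Ts_k|>\frac12\|r_k\|\|s_k\|$ at every accepted step, so the failure is not caused by small denominators. In both, $H-B_1$ has rank one, and an SR1 update at the first rejected point would have produced $H$ exactly.

## 5. Discussion

The results above have a simple explanation. On a quadratic, both (1.1) and (1.2) are orthogonal projections in the Frobenius norm, and this is the property on which the superlinear convergence proof rests. The PSB update also preserves the inequality $B_k\preceq H$, which makes the trace available as a potential. The scalar update does not. One function value measures the curvature along a step, but it cannot tell which components of the step produced that curvature. In Theorem 3.3, curvature belonging to the third variable is assigned to the second, and the method then spends order $\kappa$ iterations making little progress.

The lower bounds are worst-case statements about these particular algorithms. The starting data are specially chosen, and we make no claim about typical behavior. In Theorem 3.3 the matrix $B_1$ has bounded condition number, but it is not a multiple of the identity. We do not know whether the same bound holds with $B_1=I$, whether Theorem 4.2 holds with exact steps, or whether our upper bounds for Algorithm 1.1 are sharp. Theorem 4.3 does not address BFGS or DFP combined with (4.2).

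One way to avoid the lower bounds would be to evaluate the gradient at some rejected points but not at others. Such a rule cannot depend only on how many rejections have accumulated, unless it acts almost at once, because the example of Section 3 has only two before its slow phase. It would be useful to find a test, based on the rejected function value, that saves most of these gradients and keeps the $O(\sqrt\kappa)$ bound.
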